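# Safe Q-learning for continuous-time linear systems: sharp small-error regret on convex and star-shaped safe sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandyopadhyay and Bhasin proposed a safe Q-learning algorithm for linear systems with a known input matrix. Given a barrier function and persistent excitation, their theorem asserts safety and ultimate boundedness, with no bound on the cost. We give a controller that needs neither assumption, knows neither system matrix, and tolerates disturbances and measurement errors of sufficiently small size $\delta$. The plant must be controllable, with index at most $\nu$, and detectable through the cost. The initial state must be steerable to the origin through the interior of the compact safe set. The controller is then safe at all times, and its ultimate bounds vanish with $\delta$. Over a horizon $1/\delta$, its cost, learning included, exceeds the exact state-constrained optimum by $O(\delta^{1/(\nu+1)})$ on convex safe sets, and by $O(\delta^{1/(\nu+2)})$ on sets that are star-shaped with respect to a ball about the origin. Both exponents are optimal in the worst case, for every $\nu$, even if the input matrix is known. The method is indirect: it estimates the system matrices and solves constrained planning problems exactly. Inputs are unconstrained.

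## I. Introduction

A controller that learns on a single trajectory must respect its constraints from the first instant, and it pays for every experiment it makes. Continuous-time Q-learning [1] learns the linear quadratic regulator (LQR) online, but does not address state constraints. Bandyopadhyay and Bhasin [2] added the gradient of a reciprocal barrier function [3] to the actor, which yields a safeguarding controller of the kind introduced in [4]. Their main theorem asserts that the safe set is forward invariant and that the state and weight errors are uniformly ultimately bounded (UUB). It assumes persistent excitation (PE), and its authors note that the control law is suboptimal.

Later work estimates the Lagrange multiplier of the barrier constraint online [5], treats higher relative degree and disturbances [6], and combines barrier states with concurrent learning [7]. These designs work with a problem or a policy modified by the barrier. Triggered least-squares identification [8] gives safety without excitation when a barrier function, the input map and exact measurements are available [9]. In [10], Hamiltonian gradients are learned for scalar systems, and active constraints and noisy measurements are left open.

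Quantitative guarantees are better developed in discrete time. Following [11], regret $\tilde O(T^{2/3})$ against safe linear policies was obtained under hard constraints [12], and square-root regret under chance constraints [13]. Lower bounds show that the controllability index can make learning hard [14], and that safety can prevent the collection of necessary information [15].

We compare the learner with the best safe input, linear or not, that could be chosen with full knowledge of the plant. We know of no earlier sharp bound for this comparison in continuous time under hard state constraints.

### A. Contributions

Let the plant be controllable and detectable, let its initial state be steerable to the origin through the interior of the safe set, and let the error level $\delta$ be sufficiently small.

1. Theorem 1 gives safety and ultimate boundedness without PE, a barrier function, or knowledge of the input matrix. The ultimate bounds are $O(\delta)$ for the state and $O(\delta^{4/7})$ for the weights.
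2. Theorem 2 bounds the cost, and Theorem 3 gives matching lower bounds. With $\nu$ a known bound on the controllability index, the outcome is as follows.

| Compact safe set | Best achievable performance as $\delta\to0$ |
|---|---|
| Convex | Worst-case regret $\Theta(\delta^{1/(\nu+1)})$ |
| Star-shaped with respect to a ball about $0$ | Worst-case regret $\Theta(\delta^{1/(\nu+2)})$ |
| Arbitrary | Cost tends to the infimum over strictly safe paths, which can exceed the optimum |

The loss in the second row is caused by the constraint. The learner may have to choose a side of an obstacle before it can tell which side is cheaper.

These results concern a new controller, not the control law of [2]. That law avoids system identification and is much cheaper to evaluate.

Several tools are borrowed. The regression uses modulating functions [16], [17] and polynomial probing inputs (cf. [18]). Its short-time scaling is that of fast controls [19]. Geometric epochs with decaying exploration are standard in online LQR [20]. Tracking a plan in a tightened set is the tube method [21], and the regularity estimates are semiconcavity arguments [22].

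### B. Mathematical notations used

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|u|_R^2=u^\top Ru$, and $\|\cdot\|_p$ for the $L^p(0,\infty)$ norm. The $C^N$ norm of a function is the largest supremum norm of its derivatives of orders $0,\dots,N$. The pseudoinverse of $\Phi$ is $\Phi^\dagger$. Positive constants $c,C$ may change from line to line. They never depend on time, the epoch, the errors, $\delta$, or the design parameter $\tau$.

## II. Problem Formulation and Preliminaries

With $\theta=[A\ B]$ and $X=(x,u)\in\mathbb R^n\times\mathbb R^m$, consider

$$
\dot x=\theta X+w,\qquad y=x+e,\qquad x(0)=x_0. \tag{1}
$$

The errors $w,e$ are arbitrary measurable signals with $|w(t)|,|e(t)|\le\delta$ for all $t$. The setting of [2] has $\delta=0$ and $B$ known. A *controller* is a deterministic causal map from $y$ to a locally square-integrable input, for which the closed loop has a unique solution. The cost is

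$$
J_t=\int_0^t\ell(X)\,ds,\qquad \ell(X)=\tfrac12\left(x^\top Mx+u^\top Ru\right),
$$

where $M\succeq0$ and $R\succ0$. Safety means $x(t)\in\mathcal S$ for all $t\ge0$, where $\mathcal S$ is compact and $0\in\operatorname{Int}\mathcal S$.

We call $\theta$ *admissible* if $(\sqrt M,A)$ is detectable and $[B\ AB\ \cdots\ A^{\nu-1}B]$ has rank $n$. This is an open condition. The designer knows $M,R,\mathcal S,\delta$ and $\nu$. The choice $\nu=n$ covers every controllable pair. A *trajectory of $\theta$* is a solution of $\dot x=\theta X$.

### A. Unconstrained optimal control and Q-learning

For admissible $\theta$, let $P$ be the stabilizing solution of

$$
A^\top P+PA-PBR^{-1}B^\top P+M=0.
$$

The ideal actor weight of [2] is $W_a(\theta)=-PBR^{-1}$. The ideal critic weight $W_c(\theta)$ lists the coefficients of the quadratic form $\frac12x^\top Px+\ell(X)+x^\top P\theta X$. Both are smooth in $\theta$, by the implicit function theorem.

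Choose $F$ with $A-F\sqrt M$ Hurwitz. Writing $\dot x=(A-F\sqrt M)x+F\sqrt Mx+Bu$ shows that every trajectory satisfies

$$
\|X\|_2^2\le C\left(|x(0)|^2+J_\infty\right), \tag{2}
$$

locally uniformly in $\theta$. Finite cost therefore implies $x,\dot x\in L^2$ and $x(t)\to0$. Completing the square then shows that $u=W_a^\top x$ is the unique unconstrained optimum.

*Remark 1.* The PE assumption of [2] forces $J_\infty=\infty$. The squared norm of its normalized regressor is at most $C(|X(t)|^2+|X(t-T)|^2)$, with $T$ the integration window. If the cost were finite, this would be integrable by (2), contradicting PE.

### B. Constrained optimal control

For $\mu\ge0$, let $\mathcal S_\mu$ be the closed set of points whose closed $\mu$-ball lies in $\mathcal S$. Define

$$
V^\mu_\theta(x)=\inf\left\{\int_0^\infty\ell(\bar X)\,dt:\ \dot{\bar x}=\theta\bar X,\ \bar x(0)=x,\ \bar x(t)\in\mathcal S_\mu\ \forall t\right\}.
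$$

A minimizer is a *$\mu$-plan*, and a $0$-plan is simply a *plan*. Put

$$
V_\theta=V^0_\theta,\qquad V^{\rm str}_\theta=\lim_{\mu\downarrow0}V^\mu_\theta .
$$

The *regret* at time $t$ is $J_t-V_\theta(x_0)$. Where $V_\theta$ is differentiable, the constrained Q-function and its minimizer over $u$ are

$$
Q_\theta(x,u)=V_\theta(x)+\ell(X)+\nabla V_\theta(x)^\top\theta X,\qquad
\pi_\theta(x)=-R^{-1}B^\top\nabla V_\theta(x).
$$

*Remark 2.* The weight $W_c$ does not determine the constrained value. Take $B=M=R=I_2$ and $A$ skew-symmetric. Then $P=I_2$, and $W_c$ is independent of $A$. Let $\mathcal S$ be a centered noncircular ellipse, and let $x_0$ be an interior point of norm larger than its minor semiaxis. For $A=0$, the value is $|x_0|^2/2$. For fast rotation, the LQR path leaves $\mathcal S$ and the value is larger. This is why our critic is parameterized by $\theta$.

### C. Safe sets and initial states

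Let $\mathcal K_\theta$ be the viability kernel, the set of states from which some trajectory remains in $\mathcal S$. Let $\mathcal D_\theta\subset\mathcal K_\theta$ consist of the states that can be steered to $0$ in finite time within $\operatorname{Int}\mathcal S$. It is open, by controllability.

Throughout, *star-shaped* means that, for some $\rho>0$, the set $\mathcal S$ contains every segment from one of its points to a point of $\{|x|\le\rho\}$. Convex safe sets have this property. It implies

$$
\alpha\mathcal S\subset\mathcal S_{s\rho}\qquad(0\le\alpha\le1-s,\ 0\le s\le1). \tag{3}
$$

**Lemma 1.** If $\theta$ is admissible and $\mathcal S$ is star-shaped, then $\mathcal D_\theta=\operatorname{Int}\mathcal K_\theta$.

*Proof.* Let $x_0\in\operatorname{Int}\mathcal K_\theta$. For some $s\in(0,1)$, a safe trajectory $\bar X$ starts at $x_0/(1-s)$. Let $\alpha(t)$ decrease linearly from $1-s$ to $0$ on $[0,L]$, and solve

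$$
\dot z=(A+BW_a^\top)z-\dot\alpha\bar x,\qquad z(0)=0.
$$

Then $|z|\le C/L$, and $(\alpha\bar x+z,\ \alpha\bar u+W_a^\top z)$ is a trajectory from $x_0$. For large $L$, it stays in $\operatorname{Int}\mathcal S$ by (3), and ends close enough to $0$ to be steered there within $\operatorname{Int}\mathcal S$. The other inclusion holds because $\mathcal D_\theta$ is open. ∎

The conclusion of [2] requires $\operatorname{Int}\mathcal S\subset\mathcal K_\theta$. For star-shaped sets this gives $\mathcal D_\theta=\operatorname{Int}\mathcal S$, so every initial state considered there is covered below.

## III. Safe Q-Learning

The controller learns during a short sequence of epochs whose lengths grow while the probing amplitudes shrink. It then tracks a single plan. Its one tuning parameter is $\tau\in(0,1)$.

### A. Actor-critic based online learning

Set $K=\lceil\frac27\log_2(1/\tau)\rceil$ and $t_0=0$. For $0\le k\le K$, put

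$$
T_k=8^k\tau,\qquad a_k=4^{-k},\qquad t_{k+1}=t_k+T_k .
$$

Learning ends at $t_f=t_{K+1}$. These choices give

$$
\tau^{1/7}\le T_K\le t_f<10\tau^{1/7},\qquad a_K\ge\tfrac14\tau^{4/7},\qquad16^{-K}\le\tau^{8/7}. \tag{4}
$$

Let $N=\nu+5$ and $\sigma(s)=(s^N,s^{2N},\dots,s^{mN})^\top$. Let $E_0,\dots,E_\nu$ be the consecutive blocks of $m$ rows of $I_{m(\nu+1)}$, and put $E_l=0$ for $l>\nu$. The functions $\sigma_i^{(j)}$, $1\le j\le N$, are monomials of distinct degrees. By their linear independence, we can fix $\varphi\in C_c^\infty((0,1);\mathbb R^{m(\nu+1)})$ with

$$
\int_0^1\sigma^{(N-l)}\varphi^\top ds=E_l\qquad(0\le l<N). \tag{5}
$$

Put $\psi=(-1)^N\varphi^{(N)}$.

**Critic.** At the end of epoch $k$, compute

$$
\Phi_k=\int_0^1\begin{bmatrix}y\\u\end{bmatrix}(t_k+T_ks)\,\psi(s)^\top ds,\qquad
\Delta_k=-\frac1{T_k}\int_0^1y(t_k+T_ks)\,\psi'(s)^\top ds,
$$

and set

$$
\hat\theta_{k+1}=\Delta_k\Phi_k^\dagger. \tag{6}
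$$

**Actor.** At time $t_k$, $k\ge1$, select a plan $\bar X_k$ for $\hat\theta_k$ from $y(t_k)$, provided that $\hat\theta_k$ is admissible and a plan exists. Accept it if $\|\bar u_k\|_{C^N[0,T_k]}\le k$. In all other cases, and for $k=0$, set $\bar u_k=0$. Apply

$$
u(t_k+s)=\bar u_k(s)+a_k\sigma(s/T_k),\qquad0\le s<T_k. \tag{7}
$$

The acceptance test limits the effect of poor early estimates without using a prior bound on $\theta$.

**After learning.** Freeze $\hat\theta=\hat\theta_{K+1}$, $\hat W_a=W_a(\hat\theta)$ and $\hat W_c=W_c(\hat\theta)$. Select a $\tau$-plan $\bar X$ for $\hat\theta$ from $y(t_f)$, and apply

$$
u(t_f+s)=\bar u(s)+\hat W_a^\top\big(y(t_f+s)-\bar x(s)\big),\qquad s\ge0. \tag{8}
$$

If these objects do not exist, set $u=0$. This does not occur under the hypotheses below.

### B. Safety and stability analysis

**Theorem 1.** Let $\theta$ be admissible and $x_0\in\mathcal D_\theta$. There are $\tau_0,C,\lambda>0$ such that, if $\tau\le\tau_0$ and $0\le\delta\le\tau^{\nu+1}$, the controller (6)–(8) has the following properties for all errors of size at most $\delta$.

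1. $x(t)\in\operatorname{Int}\mathcal S$ for all $t\ge0$.
2. $|x(t)|\le C(e^{-\lambda t}+\delta)$ for all $t\ge0$, and $u=\hat W_a^\top y$ for $t\ge C$.
3. $|\hat W_a-W_a(\theta)|+|\hat W_c-W_c(\theta)|\le C\delta^{4/7}$.

The constants can be chosen uniformly on compact sets of such pairs $(\theta,x_0)$.

We first prove three lemmas. Fix small open balls $\mathcal N$ about $\theta$ and $\mathcal B$ about $x_0$, and a small $\mu_0>0$. They will be shrunk finitely many times, independently of $\tau$ and $\delta$. Write $\theta'=[A'\ B']$, and similarly for $\theta''$. We may assume that the closure of $\mathcal N$ is admissible and that the matrices $A''+B''W_a(\theta')^\top$, for $\theta',\theta''\in\mathcal N$, are uniformly exponentially stable.

**Lemma 2 (tracking).** Let $\bar X$ be a trajectory of $\theta'\in\mathcal N$ with $\|\bar X\|_1+\|\bar X\|_2\le\Lambda$. Drive (1), with parameter $\theta''\in\mathcal N$, by $u=\bar u+W_a(\theta')^\top(y-\bar x)$. If $d=|x(0)-\bar x(0)|+|\theta'-\theta''|\le1$, then

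$$
\|x-\bar x\|_\infty\le C_\Lambda(d+\delta),\qquad
J_t\le\int_0^\infty\ell(\bar X)\,ds+C_\Lambda(d+\delta+\delta^2t).
$$

*Proof.* With $W=W_a(\theta')$, the error $z=x-\bar x$ satisfies

$$
\dot z=(A''+B''W^\top)z+(\theta''-\theta')\bar X+(w+B''W^\top e).
$$

By exponential stability, $X-\bar X=Z_1+Z_2$ with $\|Z_1\|_2+\|Z_1\|_\infty\le C_\Lambda d$ and $\|Z_2\|_\infty\le C\delta$. Expand the quadratic cost. The cross terms with $\bar X$ are bounded by $C\|\bar X\|_2\|Z_1\|_2+C\|\bar X\|_1\|Z_2\|_\infty$, and the remaining terms by $C_\Lambda(d^2+\delta^2t)$. ∎

**Lemma 3 (plans).** There are $t_a,t_b>0$ such that the following hold for $\theta'\in\mathcal N$ and $x\in\mathcal B$.

(a) For $0\le\mu\le\mu_0$, a $\mu$-plan from $x$ exists. Every such plan satisfies $\|\bar X\|_1+\|\bar X\|_2\le C$, and $\bar u=W_a(\theta')^\top\bar x$ after time $t_b$.

(b) Every plan from $x$ has a costate $p$ on $[0,2t_a]$ with

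$$
\dot p=-A'^\top p-M\bar x,\qquad\bar u=-R^{-1}B'^\top p,\qquad|p|\le C,\qquad\|\bar u\|_{C^N[0,2t_a]}\le C_1. \tag{9}
$$

For $0\le t\le t_a$ and $|\xi|\le c$,

$$
V_{\theta'}(\bar x(t)+\xi)\le V_{\theta'}(\bar x(t))+p(t)^\top\xi+C|\xi|^2. \tag{10}
$$

In particular, the functions $V_{\theta'}$ are uniformly Lipschitz on $\mathcal B$.

*Proof.* (a) Extend by zero a trajectory that steers $x_0$ to $0$ within $\operatorname{Int}\mathcal S$. For small $\mu_0$, its path lies in $\mathcal S_{2\mu_0}$. Tracking it by Lemma 2, with $\delta=0$, gives $V^\mu_{\theta'}(x)\le C$ once the balls are small.

By (2), a minimizing sequence is bounded in $L^2$. Along a subsequence, $X$ converges weakly and the states converge pointwise. Since $\mathcal S_\mu$ is closed and the cost is weakly lower semicontinuous, the limit is a $\mu$-plan.

Choose $r>0$ such that all LQR paths of plants in $\mathcal N$ from $\{|x|\le r\}$ stay in $\mathcal S_{\mu_0}$. The $L^2$ bound forces every $\mu$-plan to visit this ball by a fixed time $t_b$. From then on it must equal the unique unconstrained optimum, as in [23]. This exponentially decaying tail gives the $L^1$ bound.

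(b) Since $\|\dot{\bar x}\|_2\le C$, we have $|\bar x(t)-x|\le C\sqrt t$. Choose $t_a$ so that the plan stays a fixed distance from $\partial\mathcal S$ on $[0,2t_a]$.

For an input variation $v$ on this interval, let $z$ be its response from $z(0)=0$. If $z(2t_a)=0$, small multiples of the variation are feasible. Thus $\int_0^{2t_a}(\bar x^\top Mz+\bar u^\top Rv)\,dt$ vanishes on the kernel of $v\mapsto z(2t_a)$, and so equals $-p_*^\top z(2t_a)$ for some vector $p_*$. Solve the adjoint equation with $p(2t_a)=p_*$. Integration by parts gives $R\bar u+B'^\top p=0$.

Both $B'^\top p$ and $\bar x$ are bounded in $L^2$. The controllability Gramians on this interval are uniformly positive definite, so $p$ is bounded. The pair $(\bar x,p)$ solves a linear system with bounded constant coefficients, which gives the derivative bounds in (9).

Whenever $\dot z=A'z+B'v+f$, equation (9) gives, with $Z=(z,v)$,

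$$
\ell(\bar X+Z)-\ell(\bar X)=-\frac d{dt}(p^\top z)+p^\top f+\ell(Z). \tag{11}
$$

Let $Z$ be the minimum-energy trajectory from $\xi$ to $0$ on $[t,t+t_a]$, extended by zero. Then $|Z|\le C|\xi|$, so $\bar X+Z$ is feasible for small $\xi$. The tail of a plan is optimal, so integrating (11) with $f=0$ proves (10). The case $t=0$ gives the Lipschitz bound. ∎

From now on, write $\eta=\delta/\tau^{\nu+1}\le1$ and $\epsilon_k=|\hat\theta_k-\theta|$.

**Lemma 4 (estimation).** There is $C_0$ with the following property. For every $L$, if $\tau$ is small enough in terms of $L$, then $x(t_k)\in\mathcal B$ and $\|\bar u_k\|_{C^N[0,T_k]}\le L$ imply

$$
\epsilon_{k+1}\le\frac{C_0\delta}{a_kT_k^{\nu+1}}\le C_0\eta\,16^{-k}. \tag{12}
$$

*Proof.* Drop the index $k$. Integration by parts in (1) gives

$$
\Delta-\theta\Phi=-\frac1T\int_0^1e\,\psi'^\top ds+\int_0^1(w-Ae)\psi^\top ds .
$$

Hence $|\Delta-\theta\Phi|\le C\delta/T$, with $C$ independent of $L$.

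Split $(y,u)$ into the response to $x(t_k)$ and $\bar u$, the response to the probe, and the effect of the errors. The first part has $N$ time derivatives bounded in terms of $L$. After $N$ integrations by parts, it contributes $O_L(T^N)$ to $\Phi$. The third part contributes $O(\delta)$.

In rescaled time, the state $\xi$ of the second part satisfies $\xi'=T(A\xi+aB\sigma)$ and $\xi(0)=0$. Thus

$$
\xi^{(N)}=a\sum_{l=1}^NT^lA^{l-1}B\sigma^{(N-l)}+T^NA^N\xi .
$$

By (5),

$$
\Phi=a\begin{bmatrix}0&TB&T^2AB&\cdots&T^\nu A^{\nu-1}B\\I_m&0&0&\cdots&0\end{bmatrix}+O_L(T^N)+O(\delta).
$$

The leading term has full row rank and smallest singular value at least $caT^\nu$. Also $\delta/(aT^{\nu+1})=\eta\,4^k8^{-k(\nu+1)}\le\eta16^{-k}$. By (4), the remainder divided by $aT^\nu$ is therefore at most

$$
C_LT^5/a+CT\le C_L\tau^{1/7}.
$$

For small $\tau$, it follows that $\Phi$ has full row rank and $|\Phi^\dagger|\le2/(caT^\nu)$. The identity $\hat\theta_{k+1}-\theta=(\Delta-\theta\Phi)\Phi^\dagger$ now gives (12). ∎

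*Proof of Theorem 1.* Fix an integer $k_0\ge\max(1,C_1)$ such that $C_016^{1-k_0}$ is less than half the radius of $\mathcal N$. We use Lemma 4 with $L=k_0$, and show by induction that $\|\bar u_k\|_{C^N[0,T_k]}\le k_0$ for all $k\le K$. This is clear for $k=0$.

Suppose the bound holds before epoch $k$. The input has then been bounded by $k_0+\sqrt m$, so up to time $t_k$,

$$
|x(t)-x_0|+|y(t)-x_0|\le C\tau^{1/7}. \tag{13}
$$

For small $\tau$, both signals lie in $\mathcal B$, and (12) gives $\epsilon_k\le C_0\eta16^{1-k}$. If $k<k_0$, the acceptance test enforces the required bound. If $k\ge k_0$, then $\hat\theta_k\in\mathcal N$ and $T_k\le t_a$. By Lemma 3, a plan exists and its input has $C^N$ norm at most $C_1\le k_0$, so it is accepted. This completes the induction. In particular, (13) holds on $[0,t_f]$, and the state stays in $\operatorname{Int}\mathcal S$ during learning.

By (4) and (12), $|\hat\theta-\theta|\le C\tau^{8/7}$. Lemma 3 supplies the final $\tau$-plan. Lemma 2 bounds the tracking error by $C(\tau^{8/7}+\delta)$, which is less than $\tau$ for small $\tau$, since $\delta\le\tau^2$. This proves claim 1.

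After time $t_f+t_b$, (8) reduces to $u=\hat W_a^\top y$. Exponential stability of $A+B\hat W_a^\top$ and compactness of $\mathcal S$ give claim 2.

Since $\nu+5\le3(\nu+1)$, equations (4) and (12) also give

$$
|\hat\theta-\theta|\le4C_0\delta\,\tau^{-(\nu+5)/7}\le4C_0\delta^{4/7}.
$$

Claim 3 follows because the weights are smooth in $\theta$.

The same constants work when the true pair ranges over sufficiently small balls concentric with $\mathcal N$ and $\mathcal B$. A finite cover gives uniformity on compact sets. ∎

With exact data, the plant-dependent threshold $\tau_0$ can be removed by another controller. This is an elementary use of finite-time identification, in the spirit of [8], [18]. We record it because it covers every initial state in [2], whatever the shape of $\mathcal S$.

**Proposition 1.** Let $\delta=0$ and $\varepsilon>0$. There is one controller which, for every admissible $\theta$ and every $x_0\in\operatorname{Int}\mathcal K_\theta$, is safe and has exact weights at every positive time. If $x_0\in\mathcal D_\theta$, it also gives exponential convergence to $0$ and $J_\infty\le V_\theta(x_0)+\varepsilon$.

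*Proof.* Start with $u_i(t)=t^{i(n+1)}$. Suppose $b^\top x+d^\top u$ vanishes on an interval. Apply $\chi(d/dt)$, where $\chi$ is the characteristic polynomial of $A$. The functions $u_i^{(j)}$, $0\le j\le n$, are linearly independent, so

$$
b^\top\operatorname{adj}(sI-A)B+\chi(s)d^\top\equiv0.
$$

The leading coefficient gives $d=0$, and controllability gives $b=0$. Thus $\theta=(\int_0^t\dot xX^\top)(\int_0^tXX^\top)^{-1}$ is known at every $t>0$.

Stop probing at the largest $h\in\{1,\frac12,\frac14,\dots\}$ for which the probing path on $[0,h]$ lies in $\mathcal K_\theta$. If $x_0\in\mathcal D_\theta$, require also that $x(h)\in\mathcal D_\theta$ and $J_h+V_\theta(x(h))\le V_\theta(x_0)+\varepsilon$. Such an $h$ exists by Lemma 3. It depends only on $(\theta,x_0)$, so the rule is causal. Afterwards apply a plan if $x_0\in\mathcal D_\theta$, and any safe input otherwise. ∎

### C. Optimality analysis

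**Theorem 2.** Under the hypotheses of Theorem 1, and after reducing $\tau_0$, the following hold for all $t\ge0$, with the same uniformity.

(a) For every compact $\mathcal S$, with $\mu=C\tau^{1/7}$,
$$
J_t\le V^\mu_\theta(x_0)+C(\tau^{1/7}+\delta^2t).
$$

(b) If $\mathcal S$ is star-shaped,
$$
J_t\le V_\theta(x_0)+C(\tau+\delta\tau^{-(\nu+1)}+\delta^2t).
$$

(c) If $\mathcal S$ is convex,
$$
J_t\le V_\theta(x_0)+C(\tau+\delta^2t).
$$

For small $\delta>0$ and $t\le1/\delta$, the choice $\tau=\delta^{1/(\nu+2)}$ in (b) gives regret $O(\delta^{1/(\nu+2)})$. The choice $\tau=\delta^{1/(\nu+1)}$ gives regret $O(\delta^{1/(\nu+1)})$ in (c), and $J_t\le V_\theta^{\rm str}(x_0)+o(1)$ in (a).

The shape of the set enters through the next lemma. It assumes nothing about where or how often a plan touches the boundary.

**Lemma 5 (sensitivity).** After shrinking $\mathcal N,\mathcal B,\mu_0$, the following hold for $\theta_1,\theta_2\in\mathcal N$, with $\epsilon=|\theta_1-\theta_2|$.

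(a) If $\mathcal S$ is star-shaped, then on $\mathcal B$, for $\mu\le\mu_0$,
$$
V^\mu_{\theta_1}\le V_{\theta_1}+C\mu,\qquad|V_{\theta_1}-V_{\theta_2}|\le C\epsilon. \tag{14}
$$

(b) If $\mathcal S$ is convex, then $V_{\theta_1}$ is $C^1$ on $\mathcal B$. Its plans from $\mathcal B$ satisfy $\bar u=\pi_{\theta_1}(\bar x)$ whenever $t\le t_a$ and $\bar x(t)\in\mathcal B$. For $x,x_1,x_2\in\mathcal B$,
$$
Q_{\theta_1}(x,u)-V_{\theta_1}(x)=\tfrac12|u-\pi_{\theta_1}(x)|_R^2, \tag{15}
$$
$$
|\pi_{\theta_1}(x_1)-\pi_{\theta_2}(x_2)|\le C\left(\sqrt\epsilon+|x_1-x_2|\right). \tag{16}
$$

*Proof.* Each shrinking ensures that the auxiliary points below lie in the previous ball.

(a) Put $s=\mu/\rho$, and multiply a plan from $x/(1-s)$ by $1-s$. By (3) and the Lipschitz bound of Lemma 3,

$$
V^\mu_{\theta_1}(x)\le(1-s)^2V_{\theta_1}\big(x/(1-s)\big)\le V_{\theta_1}(x)+C\mu .
$$

Now let $\theta_2$ track a $\mu$-plan of $\theta_1$ from $x$. By Lemma 2, this is safe if $\mu$ is a sufficiently large fixed multiple of $\epsilon$, and it costs at most $V_{\theta_1}(x)+C\epsilon$. Exchanging the two plants proves (14).

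(b) The value functions are convex. By (10), every subgradient at $\bar x(t)\in\mathcal B$ equals $p(t)$. This proves differentiability and $\bar u=\pi_{\theta_1}(\bar x)$. Differentiate

$$
V_{\theta_1}(\bar x(t))=V_{\theta_1}(x)-\int_0^t\ell(\bar X)\,ds
$$

at $t=0$. The quadratic function $u\mapsto Q_{\theta_1}(x,u)-V_{\theta_1}(x)$ then vanishes at its minimizer, which is (15).

Let $p_i=\nabla V_{\theta_i}(x_i)$. For small $\xi$,

$$
\begin{aligned}
p_1^\top\xi&\le V_{\theta_1}(x_1+\xi)-V_{\theta_1}(x_1)\\
&\le V_{\theta_2}(x_1+\xi)-V_{\theta_2}(x_1)+C\epsilon\\
&\le p_2^\top\xi+C\left(\epsilon+|\xi|^2+|x_1-x_2|^2\right).
\end{aligned}
$$

The last step uses (10) and the subgradient inequality, both at $x_2$. Take $\xi$ in the direction of $p_1-p_2$, with length $\sqrt\epsilon+|x_1-x_2|$. This gives $|p_1-p_2|\le C(\sqrt\epsilon+|x_1-x_2|)$, and hence (16) and continuity of the gradient. ∎

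*Proof of Theorem 2.* Lemma 2 applied to the final phase gives

$$
J_t\le J_{t_f}+V^\tau_{\hat\theta}(y(t_f))+C(\tau+\delta^2t). \tag{17}
$$

(a) We have $J_{t_f}\le C\tau^{1/7}$. Let the model $\hat\theta$, started at $y(t_f)$, track a $\mu$-plan of $\theta$ from $x_0$. By (13) and Lemma 2, the deviation and the extra cost are $O(\tau^{1/7})$. If $\mu$ is a large enough multiple of $\tau^{1/7}$, the resulting path lies in $\mathcal S_\tau$. Substitution in (17) proves (a).

For the other two parts, (14) and Lemma 3 give $V^\tau_{\hat\theta}(y(t_f))\le V_\theta(x(t_f))+C\tau$. It remains to bound the sum of

$$
r_k=\int_{t_k}^{t_{k+1}}\ell(X)\,dt+V_\theta(x(t_{k+1}))-V_\theta(x(t_k)).
$$

For $k<k_0$, boundedness and the Lipschitz property give $r_k\le CT_k$. These epochs contribute $O(\tau)$.

For $k\ge k_0$, write $\hat\theta_k=[\hat A_k\ \hat B_k]$ and $z(s)=x(t_k+s)-\bar x_k(s)$. Then

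$$
\dot z=\hat A_kz+\hat B_ka_k\sigma(s/T_k)+f,\qquad f=(\theta-\hat\theta_k)X+w .
$$

Since $|z(0)|\le\delta$ and $|f|\le C(\epsilon_k+\delta)$,

$$
|z|\le C\big(\delta+T_k(a_k+\epsilon_k)\big)\quad\text{on }[0,T_k]. \tag{18}
$$

Both $x$ and $\bar x_k$ stay in $\mathcal B$ during the epoch. We also have

$$
T_ka_k^2=2^{-k}\tau,\qquad\epsilon_k\le C\eta16^{-k},\qquad T_k\epsilon_k\le C2^{-k}\tau. \tag{19}
$$

(b) Integrate (11) over the epoch and add (10) at its endpoint, both for the model $\hat\theta_k$. The terms $p(T_k)^\top z(T_k)$ cancel, so no term linear in the probe remains. By (18),

$$
\int_{t_k}^{t_{k+1}}\ell(X)\,dt+V_{\hat\theta_k}(x(t_{k+1}))\le V_{\hat\theta_k}(y(t_k))+C\big(\delta+T_k(a_k^2+\epsilon_k)\big).
$$

Using (14), we obtain $r_k\le C(\delta+T_ka_k^2+\epsilon_k)$. Since $(K+1)\delta\le C\tau$, equation (19) gives $\sum r_k\le C(\tau+\eta)$.

(c) By the chain rule and (15),

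$$
r_k=\int_{t_k}^{t_{k+1}}\left(\tfrac12|u-\pi_\theta(x)|_R^2+\nabla V_\theta(x)^\top w\right)dt .
$$

Here $u=\pi_{\hat\theta_k}(\bar x_k)+a_k\sigma$. Equations (16) and (18) give $r_k\le CT_k(a_k^2+\epsilon_k+\delta)$. By (19), $\sum r_k\le C\tau$. ∎

*Remark 3.* The example simulated in [2] has $\nu=2$ and a disc as its safe set. The disc is controlled invariant, since the input can impose $\dot x_2=-x_1$. Theorem 2 gives regret $O(\delta^{1/3})$ from each interior point.

## IV. Lower Bounds

Call a controller *$\delta$-safe* for a family of plants and an initial state if it is safe for every plant in the family and all errors of size at most $\delta$. The controller may depend on the family, on $x_0$ and on $\delta$.

**Theorem 3.**

(a) Let $\theta$ be admissible, $x_0\in\mathcal D_\theta$ and $\delta>0$. The error-free run of any controller that is $\delta$-safe for $\theta$ has $J_\infty\ge V^{\rm str}_\theta(x_0)$. It can happen that $V^{\rm str}_\theta(x_0)>V_\theta(x_0)$.

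(b) For every $\nu\ge1$, there exist weights $M,R$, a compact family of admissible plants of controllability index $\nu$ with a common full-rank $B$, a convex set $\mathcal S^{(1)}$, a star-shaped set $\mathcal S^{(2)}$, a state $x_0$, and $c,t_*>0$ with the following properties. For both sets and every plant, $x_0\in\mathcal D_\theta$. For $j\in\{1,2\}$ and small $\delta>0$, every controller that is $\delta$-safe for the family on $\mathcal S^{(j)}$ has

$$
J_{t_*}-V_\theta(x_0)\ge c\,\delta^{1/(\nu+j)}
$$

for some plant in the family and some measurement error, with $w=0$.

Since $J_t$ is nondecreasing, part (b) matches Theorem 2 on all horizons $t_*\le t\le1/\delta$.

### A. General compact sets

*Proof of Theorem 3(a).* Let $x$ be the error-free run and fix $t>0$. For a small vector $\xi$, put $z(s)=\min(s/t,1)\xi$, $w=\dot z-Az$ and $e=-z$. These errors have size at most $\delta$. They produce the state $x+z$ with the same measurements and the same input. Hence $x(t)\in\operatorname{Int}\mathcal S$. If $J_\infty<\infty$, then $x(t)\to0$, so the whole path lies in some $\mathcal S_\mu$ with $\mu>0$. This proves the inequality.

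For a strict gap, take $A=0$, $B=M=R=I_2$ and $x_0=(3,0)$. Let $\mathcal S$ be the centered disc of radius $4$ with the open unit discs about $(2,\pm1)$ removed. Its interior is connected, so $x_0\in\mathcal D_\theta$. The LQR path passes through $(2,0)$ and is safe, so $V_\theta(x_0)=9/2$. A path to the origin in $\operatorname{Int}\mathcal S$ must cross $x_1=2$ with $|x_2|>2$. If it has finite cost, then $|x_2|\le\|u+x\|_2/\sqrt2$ gives

$$
J_\infty-\tfrac92=\tfrac12\|u+x\|_2^2\ge4 .\qquad∎
$$

### B. A family of hard plants

Take the input $u=(u_1,u_2,u_3,u_4,v)$, the weights $M=0$ and $R=I_5$, and the dynamics

$$
\begin{aligned}
\dot q_0&=-q_0+u_1,&\dot q_1&=-q_1+q_0+u_2,\\
\dot\zeta_0&=-\zeta_0+u_3,&\dot\zeta_1&=-\zeta_1+\zeta_0+u_4,\\
\dot\omega&=-\omega+\vartheta\zeta_\nu+v,\qquad&\dot\zeta_i&=-\zeta_i+\zeta_{i-1}\quad(2\le i\le\nu).
\end{aligned}
$$

Only $\vartheta$ is unknown, with $|\vartheta|\le\bar\vartheta=4^\nu(\nu+1)!$. Initially $q_0=\zeta_0=1$, and all other coordinates vanish. These plants are Hurwitz, hence detectable, and have controllability index $\nu$. The free response has

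$$
q_1=te^{-t},\qquad\zeta_\nu=\frac{t^\nu e^{-t}}{\nu!},\qquad\omega=\frac{\vartheta t^{\nu+1}e^{-t}}{(\nu+1)!}. \tag{20}
$$

Choose a centered cube $\mathcal C$ whose interior contains all paths with $\|u\|_2\le1$, for all these plants. Define

$$
\mathcal S^{(1)}=\mathcal C\cap\{q_1-\omega\le\tfrac14\},\qquad
\mathcal S^{(2)}=\mathcal C\cap\{q_1-|\omega|\le\tfrac14\}.
$$

The first set is convex. The second is the union of two convex sets containing a common ball about $0$, so it is star-shaped. Both are controlled invariant: hold the five actuated coordinates constant, and the others remain in the cube. By Lemma 1, $x_0\in\mathcal D_\theta$.

For $\vartheta=0$, let $\mathcal U^+$ be the set of $L^2$ inputs that keep $q_1-\omega\le1/4$ for all time. It is closed and convex. It excludes $0$ by (20), and contains $u^\sharp=(0,0,0,0,e^{-t})$, for which $\omega=q_1$.

Let $u^+$ be its element of least norm, and put $V_*=\frac12\|u^+\|_2^2\in(0,\frac14]$. The superscript $+$ also marks the resulting states. Reversing the sign of $v$ defines $\mathcal U^-$ and $u^-$. The projection inequality gives

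$$
\tfrac12\|u\|_2^2\ge V_*+\tfrac12\|u-u^\pm\|_2^2\qquad(u\in\mathcal U^\pm). \tag{21}
$$

**Lemma 6.** Let $\vartheta=0$.

(a) We have $u_3^+=u_4^+=0$ and $v^+\ge0$. Moreover, $v^+\ge v_0$ almost everywhere on some initial interval, for a constant $v_0>0$.

(b) Every input that keeps $q_1-|\omega|\le1/4$ costs at least $V_*$. If its cost is sufficiently close to $V_*$, it lies in $\mathcal U^+\cup\mathcal U^-$.

*Proof.* (a) Setting $u_3=u_4=0$, or replacing $v$ by $|v|$, preserves $\mathcal U^+$ and does not increase the norm. Uniqueness gives the first two claims. Also $\langle u^+,u^\sharp\rangle\ge\|u^+\|_2^2>0$, so $v^+\ne0$.

For nonnegative $\phi\in C_c^\infty(0,\infty)$, adding $e^{-t}\phi'$ to $v$ increases $\omega$ by $e^{-t}\phi$. Optimality gives $\int e^{-t}v^+\phi'\,dt\ge0$. Thus $e^{-t}v^+$ is nonincreasing up to a null set, which proves the last claim.

(b) For such an input $u$, let $\tilde u$ be obtained by replacing $v$ with $|v|$. Then $\tilde u\in\mathcal U^+$, which proves the cost bound.

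We next show that equality holds only for $u^\pm$. Suppose the constraint along $u^+$ is inactive on $[s,\infty)$. Since the state tends to zero, the constraint has a uniform margin there, and $u^+$ can be scaled down slightly on that interval. Hence $u^+=0$ there. It follows that there is a last contact time $t_e$, after which $u^+=0$. If $u$ costs $V_*$, then $\tilde u=u^+$, and

$$
|\omega(t_e)|\ge q_1^+(t_e)-\tfrac14=\omega^+(t_e)=\int_0^{t_e}e^{s-t_e}|v(s)|\,ds .
$$

So $v$ has constant sign, and $u\in\{u^+,u^-\}$.

Now take feasible inputs with costs tending to $V_*$. A subsequence converges weakly to a feasible input of cost $V_*$. The norms converge, so the convergence is strong. By symmetry, suppose the limit is $u^+$. The states then converge uniformly on $[0,\infty)$.

The set $I=\{t:q_1^+(t)\ge1/8\}$ is compact in $(0,\infty)$. By (a), $\omega^+$ has a positive lower bound on $I$. Far enough along the subsequence, $\omega>0$ on $I$, and hence $q_1-\omega\le1/4$ there. Outside $I$, the same inequality follows from $q_1^+-\omega^+<1/8$. These inputs therefore lie in $\mathcal U^+$. This rules out a minimizing sequence outside $\mathcal U^+\cup\mathcal U^-$. ∎

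### C. Convex and star-shaped sets

*Proof of Theorem 3(b).* We use the classical two-point method, with two preliminary observations.

*Truncation.* If $J_{t_*}\le1/2$, uniform stability gives $\int_0^{t_*}|x|^2dt\le C$, with $C$ independent of $t_*$. Fix $t_*$ large. At some time in $[1,t_*]$, the state is then so small that its free response stays in $\mathcal S^{(1)}$. Switching off the input at that time turns a safe run into a safe input on $[0,\infty)$. This input costs at most $J_{t_*}$ and is unchanged on $[0,1]$.

*Indistinguishability.* Run the controller on plant $\vartheta_1$ without errors, and call this run 1. Suppose that, for some $h\le1$,

$$
\int_0^h(u_3^2+u_4^2)\,dt\le2h,\qquad4|\vartheta_1-\vartheta_2|h^{\nu+1}\le\delta. \tag{22}
$$

On $[0,h]$, successive integration gives $|\zeta_0|\le1+\sqrt2$, $|\zeta_1|\le4h$, and $|\zeta_\nu|\le4h^\nu$. Under the same input, plant $\vartheta_2$ differs only in $\omega$, and by at most $\delta$. Define run 2 on plant $\vartheta_2$, with a measurement error that cancels this difference on $[0,h]$ and vanishes afterwards. By causality, the two runs use the same input on $[0,h]$. Write $u^{(1)},u^{(2)}$ for their truncated inputs.

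*The convex set.* Take $\vartheta_1=\bar\vartheta$, $\vartheta_2=0$ and $h=(\delta/(4\bar\vartheta))^{1/(\nu+1)}$. By (20), the free response of the first plant has

$$
q_1-\omega=te^{-t}\big(1-(4t)^\nu\big)\le\tfrac14.
$$

Its value is therefore $0$. The second plant has value $V_*$.

Suppose every run has regret at most $\kappa h$ at time $t_*$, where $\kappa\le1$. For small $\delta$, truncation applies. Then $\|u^{(1)}\|_2^2\le2\kappa h$, so (22) holds. By (21), $\|u^{(2)}-u^+\|_2^2\le2\kappa h$. The two inputs agree on $[0,h]$, so Lemma 6(a) gives

$$
v_0\sqrt h\le\|u^+\|_{L^2(0,h)}\le2\sqrt{2\kappa h}.
$$

This is false for $\kappa<v_0^2/8$, which proves the case $j=1$.

*The star-shaped set.* Take $h=\delta^{1/(\nu+2)}$ and $\beta=\kappa h$, with $\kappa\le1/8$. Let $\vartheta_1=\beta$ and $\vartheta_2=-\beta$. The constants below do not depend on $\kappa$.

For an input $u$ on plant $\vartheta$, let $\check u$ be obtained by replacing $v$ with $\check v=v+\vartheta\zeta_\nu$. It produces the same path on plant $0$, and

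$$
\tfrac12\|u\|_2^2=\tfrac12\|\check u\|_2^2-\vartheta G(\check u)+\tfrac12\vartheta^2\|\zeta_\nu\|_2^2,\qquad
G(\check u)=\int_0^\infty\check v\,\zeta_\nu\,dt. \tag{23}
$$

The functional $G$ is bounded and Lipschitz on bounded subsets of $L^2$. By Lemma 6(a) and (20), $G(u^\pm)=\pm g$ for some $g>0$. Choosing $\check u=u^\pm$ in (23) shows that the plants $\pm\beta$ have value at most $V_*-g\beta+C\beta^2$.

Suppose every run has regret at most $g\beta/2$ at time $t_*$. For small $\delta$, truncation applies. For run 1, Lemma 6(b) and (23) give

$$
0\le\tfrac12\|\check u^{(1)}\|_2^2-V_*\le\beta\big(G(\check u^{(1)})-\tfrac g2\big)+C\beta^2\le C\beta. \tag{24}
$$

By Lemma 6(b) and (21), $\check u^{(1)}$ lies within $C\sqrt\beta$ of $u^+$ or of $u^-$. Equation (24) also gives $G(\check u^{(1)})\ge g/2-C\beta$, which excludes $u^-$ for small $\delta$. Therefore

$$
\|u^{(1)}-u^+\|_2^2\le C\kappa h .
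$$

Since $u_3^+=u_4^+=0$, condition (22) holds for small $\kappa$, and run 2 is defined. The same argument with the signs reversed gives $\|u^{(2)}-u^-\|_2^2\le C\kappa h$. The inputs agree on $[0,h]$, so

$$
2v_0\sqrt h\le\|u^+-u^-\|_{L^2(0,h)}\le2\sqrt{C\kappa h}.
$$

This is false for a sufficiently small fixed $\kappa$. Some run therefore has regret greater than $\frac12g\kappa\,\delta^{1/(\nu+2)}$. ∎

*Remark 4.* Without the state constraint, $u=0$ is optimal for every plant in this family, and nothing needs to be learned. Both lower bounds are thus entirely a cost of safety. They apply to model-free and model-based controllers alike.

## V. Conclusions

For admissible linear plants, strictly steerable initial states and sufficiently small errors, safe learning needs neither persistent excitation, nor a barrier function, nor a known input matrix. The ultimate bounds vanish with the error level. The optimal worst-case regret has exponent $1/(\nu+1)$ on convex safe sets and $1/(\nu+2)$ on sets that are star-shaped with respect to a ball. On general compact sets, the limiting cost is the infimum over strictly safe paths.

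The tolerated error level and the constants depend on the plant and may deteriorate near the boundary of $\mathcal D_\theta$. Particular plants may admit smaller regret than the worst case. The analysis also assumes exact solutions of $O(\log(1/\tau))$ planning problems, which are convex when $\mathcal S$ is. Approximate planning, and the sharp exponents under joint state and input constraints, are left open.
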